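\documentclass[12pt,leqno]{amsart}
\usepackage{a4,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\def\a{\alpha}\def\e{\varepsilon}\def\la{\lambda}\def\bs{\bar s}
\def\R{\mathbb{R}}\def\C{\mathcal{C}}\def\A{\mathcal{A}}\def\K{\mathcal{K}}

\begin{document}
\title[Vintage capital under state constraints]{Convergence to Equilibrium
in Optimal Investment with Vintage Capital under State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the long run behavior of optimal investment with vintage capital
when machines can be resold and the constraint that stocks be nonnegative is
allowed to bind. Machines have a finite maximal age and produce a single good,
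and their productivity net of depreciation declines with age at a rate at
least $\delta>0$. Costs may depend on the stock of each vintage; they are
convex, supermodular, and strongly convex in investment. For every discount
rate and every revenue, concave or not, whose derivative is locally Lipschitz
and bounded above, each optimal trajectory converges uniformly in age to a
single equilibrium distribution. If the revenue is concave, the equilibrium is
unique and the distance to it is $O(e^{-\delta t/2})$, uniformly in the
initial datum. The proof uses the stationary solutions of the maximum
principle, indexed by the price of output, as a field of extremals.
\end{abstract}
\maketitle

\begin{small}
{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K20, 35B40, 91B62.
\end{small}

\section{Introduction}
This paper is about the long run behavior of an infinite horizon boundary
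control problem with pointwise state constraints. The state equation is
\begin{equation}\label{state}
\begin{cases}
\partial_ty+\partial_sy+\mu y=u_1(t,s),&t>0,\ 0<s<\bs,\\
y(t,0)=u_0(t),\qquad y(0,s)=x(s).
\end{cases}
\end{equation}
Here $y(t,s)$ is the stock of machines of age $s$, $\bs<+\infty$ is the
maximal age, $u_0$ is investment in new machines, and $u_1$ is the net
purchase of used ones. Output is $Q(y(t))=\int_0^{\bs}\a(s)y(t,s)ds$, and the
firm maximizes
\begin{equation}\label{payoff}
I(x,u)=\int_0^{\infty}e^{-\la t}\Big[R(Q(y(t)))-c_0(u_0(t))
-\int_0^{\bs}c\big(s,y(t,s),u_1(t,s)\big)ds\Big]dt
\end{equation}
subject to
\begin{equation}\label{constraint}
y(t,s)\ge0 .
\end{equation}

Suppose that $R$ is concave, that $c$ does not depend on $y$, and that
\eqref{constraint} is dropped. The problem is then the motivating example of
Faggian \cite{F}, who studies the maximum principle, identifies the co-state
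with the gradient of the value function, and points to the long run behavior
of trajectories as an application. Faggian, Gozzi and Kort \cite{FGK} compute
the equilibrium distribution. They formulate the model with
\eqref{constraint}, but solve it without the constraint, which is left to be
checked afterwards.

That check fails in ordinary cases, because the unconstrained firm sells old
machines that it does not own (Section \ref{example}). Once the constraint
binds, the structure used in \cite{F,FGK} is lost. The state cost is not a
smooth function on an extended state space. The co-state is not an explicit
convolution of marginal revenues. A sale at one age is feasible or not
according to the trades made at all earlier ages.

We treat the constrained problem. We assume that $c$ is convex and
supermodular in $(y,u_1)$, that costs are strongly convex in the controls,
that $R'$ is locally Lipschitz and bounded above, and that $e^{-\mu s}\a(s)$
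declines at a rate at least $\delta>0$. The last condition holds with
$\delta=\mu$ if $\mu>0$ and $\a$ is nonincreasing. For every $\la>0$ we prove
the following:
\begin{itemize}
\item every optimal trajectory converges, uniformly in age, to a single
equilibrium distribution; neither concavity of $R$ nor isolation of the
equilibria is needed (Theorem \ref{main});
\item if $R$ is concave, the equilibrium is unique and attracts all optimal
trajectories at the exponential rate $\delta/2$, an exponent that does not
depend on the discount rate, the revenue or the costs (Theorem \ref{concave}).
\end{itemize}
No constraint qualification is used. Operating costs, capacity limits and
limits on resale are also covered (Remark \ref{costs}).

The idea is as follows. Fix a constant price $v$ of output, and let $z^v(s)$
be the best lifetime plan for a single vintage. These plans are ordered in
$v$, so they form a field of extremals. The field assigns to each age
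distribution $x$ an imputed cost $\Phi(x)$, and hence an imputed profit
$\Lambda(x)=R(Q(x))-\Phi(x)$. We show that along an optimal trajectory the
discounted average of future values of $\Lambda$ exceeds its current value by
a quantified amount (Proposition \ref{key}). This is proved by comparison with
an explicit feedback, built from the co-states of the stationary plans.

Section \ref{prel} contains the assumptions and the statements, and Section
\ref{example} an example. The field is studied in Section \ref{field}, the
main inequality in Section \ref{ineq}, and convergence in Section \ref{conv}.

\subsection{Bibliographical notes}
The model is due to Barucci and Gozzi \cite{BG1,BG2}, who solve it for linear
revenue. Feichtinger, Hartl, Kort and Veliov \cite{FHKV} add market power and
technological progress. Dynamic programming is developed in \cite{FG} for the
infinite horizon without state constraints, and in \cite{F2} for the finite
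horizon with them. The closest work is \cite{FGK}. For the unconstrained
concave problem it proves existence and uniqueness of the equilibrium, and it
gives two abstract stability criteria. We know of no earlier convergence
theorem for \eqref{state}--\eqref{constraint} with nonlinear revenue and a
binding constraint.

Convergence at every discount rate is not a consequence of concavity. General
stability theorems require the discount rate to be small relative to curvature
\cite{Ro}, and otherwise essentially any dynamics can be optimal \cite{BM}.
Other models with an age structure oscillate forever \cite{BR,MRR}. Results
valid at every discount rate are known in finite dimension for separable
Hamiltonians \cite{Sc}, and for one capital good without concavity
\cite{DN,KR}. For undiscounted turnpike properties in infinite dimension see
\cite{TZ}, and \cite{BS} for age-structured systems.

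Several ingredients of the proof are borrowed. The reduction to price-taking
behavior is in the spirit of Lucas and Prescott \cite{LP}. Comparing an
optimal path with one that stands still, by means of a static gain function,
is familiar in one-sector growth \cite{KR}. Fields of extremals and the excess
function are classical \cite{GH}, and the lattice arguments are those of
Topkis \cite{To}. Our functional $\Phi$ is a superposition of distances to
stationary solutions, like the adapted entropies of scalar conservation laws
\cite{AP}. The last step of the convergence proof follows the pattern of
\L ojasiewicz's finite length argument.

\section{Preliminaries and statement of the results}\label{prel}
Let $H=L^2(0,\bs)$, and let $\|\cdot\|$ be the norm of $H^1=H^1(0,\bs)$.
Controls $u=(u_0,u_1)$ range over $L^2_\la$, the space of functions from
$(0,\infty)$ to $\R\times H$ that are square integrable for $e^{-\la t}dt$.
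For $x\in H$, equation \eqref{state} is solved along characteristics and
$y\in C([0,\infty);H)$. We write $q(t)=Q(y(t))$.

The \emph{plan} of the vintage born at time $\tau>0$ is
$z_\tau(s)=y(\tau+s,s)$. For a.e.\ $\tau$ it belongs to $H^1$, with
$z_\tau(0)=u_0(\tau)$ and $z_\tau'(s)+\mu z_\tau(s)=u_1(\tau+s,s)$. The
lifetime cost of a plan $z\in H^1$ is
$$\C(z)=c_0(z(0))+\int_0^{\bs}e^{-\la s}c(s,z,z'+\mu z)\,ds .$$

\begin{ass}\label{ass}
Let $\la>0$, $\mu\ge0$ and $0<\bs<\infty$.
\begin{enumerate}
\item[1.] $\a\in H^1$, $\a>0$ on $[0,\bs)$, and $\a'\le(\mu-\delta)\a$ a.e.\
for some $\delta>0$.
\item[2.] $R\in C^1([0,\infty))$, and $R'$ is locally Lipschitz and bounded
above.
\item[3.] $c_0$ and $c$ are Borel functions with values in
$(-\infty,+\infty]$. For some $\gamma>0$ and all $s$, the functions
$c_0(u)-\frac\gamma2u^2$ and $c(s,y,u)-\frac\gamma2u^2$ are convex and lower
semicontinuous, in $u$ and in $(y,u)$ respectively.
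\item[4.] $c(s,y,u)=+\infty$ for $y<0$; $c(s,y,u)\ge a u^2-b(1+|y|)$ for some
$a,b>0$; and $\C\not\equiv+\infty$.
\item[5.] $c$ is supermodular: if $y_1\le y_2$ and $w_1\le w_2$, then
$$c(s,y_1,w_2)+c(s,y_2,w_1)\le c(s,y_1,w_1)+c(s,y_2,w_2).$$
\end{enumerate}
\end{ass}

These assumptions are in force throughout. We put $I(x,u)=-\infty$ when the
cost is infinite, which enforces \eqref{constraint}. The value function is
$\Psi(x)=\sup_uI(x,u)$, and $x\in H$ is \emph{feasible} if $\Psi(x)>-\infty$.
Optimal trajectories always start from feasible data. The letters $k,K$ denote
positive constants that depend on the data of Assumptions \ref{ass}, but not
on $x$.

\begin{rem}\label{costs}
Condition 5 holds for
$$c(s,y,u)=c_1(s,u)+g(s,y)+h(s,u+\theta(s)y)$$
whenever $\theta\ge0$ and $h(s,\cdot)$ is convex. All three terms may take the
value $+\infty$. Thus $c_1$ can impose bounds on trade, $g$ can contain
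operating costs and age-dependent bounds on the stock, and $h$ can limit sales
to a fraction of the stock. \qed
\end{rem}

For a price path $f\in H$ set
$\C_f(z)=\C(z)-\int_0^{\bs}e^{-\la s}\a fz\,ds$.

\begin{lemma}\label{best}
$\C_f$ has a unique minimizer $Z[f]\ge0$ in $H^1$, and
\begin{equation}\label{strong}
\C_f(z)\ge\C_f(Z[f])+k\|z-Z[f]\|^2,\qquad \|Z[f]-Z[g]\|\le K|f-g|_H .
\end{equation}
If $f\le g$, then $Z[f]\le Z[g]$.
\end{lemma}

\begin{proof}
$\C$ is proper and lower semicontinuous. It is strongly convex, because
$z(0)^2+\int e^{-\la s}(z'+\mu z)^2$ is equivalent to $\|z\|^2$. This gives
existence, uniqueness and \eqref{strong}. Two functions of $H^1$ have the same
derivative a.e.\ on the set where they agree, so
\begin{equation}\label{lattice}
\C(z\wedge\zeta)+\C(z\vee\zeta)=\C(z)+\C(\zeta).
\end{equation}
For $f\le g$ it follows that
$\C_f(z\wedge\zeta)+\C_g(z\vee\zeta)\le\C_f(z)+\C_g(\zeta)$. With $z=Z[f]$ and
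$\zeta=Z[g]$, uniqueness gives $z\wedge\zeta=z$.
\end{proof}

Adding a constant to $c_0$, we assume $\min\C=0$. For a constant price
$v\in\R$ define the \emph{stationary plan} and the \emph{stationary supply}
$$z^v=Z[v],\qquad S(v)=Q(z^v).$$
Both are nondecreasing and Lipschitz in $v$.

\begin{defi}
An equilibrium distribution is a stationary plan $z^v$ with $v=R'(S(v))$.
\end{defi}

Fix $v_+>0$ with $R'\le v_+$ on $[0,\infty)$, and then $v_-<0$ with
$R'\ge v_-$ on $[0,S(v_+)]$. Set
$$\K=\{x\in H:\ z^{v_-}\le x\le z^{v_+}\}.$$

We use two elementary facts. First, Fubini's theorem regroups an integral by
vintages:
\begin{equation}\label{fubini}
\begin{split}
\int_0^\infty\!\!\int_0^{\bs}e^{-\la t}g(t,s)\,ds\,dt
={}&\int_0^{\bs}\!\!\int_s^{\bs}e^{-\la(\sigma-s)}g(\sigma-s,\sigma)\,d\sigma\,ds\\
&+\int_0^\infty e^{-\la\tau}\int_0^{\bs}e^{-\la\sigma}g(\tau+\sigma,\sigma)\,d\sigma\,d\tau .
\end{split}
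\end{equation}
We refer to the two terms as the old and the new vintages. Second, let
$G(t)=\int_{t-\bs}^tg_\tau(t-\tau)d\tau$ with $g_\tau\in H^1$, and let
$0\le t'-t\le\eta\le\bs$. Separating the vintages alive at both dates gives
\begin{equation}\label{holder}
|G(t')-G(t)|\le2\eta\sup_{t-\bs\le\tau\le t'}\max_s|g_\tau(s)|
+\sqrt\eta\int_{t-\bs}^{t}|g_\tau'|_H\,d\tau .
\end{equation}

The next lemma contains the maximum principle, in a form that needs neither
multipliers nor a transversality condition.

\begin{lemma}\label{mp}
An optimal control exists for every feasible $x$. Along any optimal
trajectory,
\begin{equation}\label{taker}
z_\tau=Z\big[R'(q(\tau+\cdot))\big]\quad\text{for a.e. }\tau>0 .
\end{equation}
Choose the version of $y$ for which \eqref{taker} holds for all $\tau\ge0$.
Then $z_\tau\in\K$ and $\|z_\tau\|\le K$ for $\tau\ge\bs$, $y(t)\in\K$ for
$t\ge2\bs$, and
\begin{equation}\label{yholder}
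\max_s|y(t,s)-y(t',s)|\le K|t-t'|^{1/2}\qquad(t,t'\ge3\bs).
\end{equation}
\end{lemma}

\begin{proof}
Since $R(q)\le R(0)+v_+q$ and costs grow quadratically in $u$, a maximizing
sequence is bounded in $L^2_\la$. Along a weakly convergent subsequence the
outputs converge pointwise. The cost is convex and, by Fatou's lemma, lower
semicontinuous, hence weakly so. The term $\int e^{-\la t}v_+q$ is weakly
continuous, and Fatou's lemma applies to $R(q)-v_+q\le R(0)$. So the limit is
optimal.

Let $f_\tau=R'(q(\tau+\cdot))$ and $\hat z_\tau=Z[f_\tau]$, which is
continuous in $\tau$. For $0<\tau<T$ replace $z_\tau$ by
$z_\tau+\theta(\hat z_\tau-z_\tau)$, with $0<\theta<1$. Output changes by
$\theta$ times a bounded function with compact support. By convexity of $\C$
and \eqref{fubini}, the payoff increases by at least
$$\theta\int_0^Te^{-\la\tau}\big[\C_{f_\tau}(z_\tau)-\C_{f_\tau}(\hat z_\tau)\big]d\tau+o(\theta).$$
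The integrand is nonnegative, so it vanishes a.e. This proves \eqref{taker}.

By Lemma \ref{best}, $z_\tau\le z^{v_+}$ for $\tau\ge0$. Hence
$0\le q(t)\le S(v_+)$ and $R'(q(t))\ge v_-$ for $t\ge\bs$. The inclusions in
$\K$ and the bound on $\|z_\tau\|$ follow. By \eqref{holder} with
$g_\tau=\a z_\tau$, the function $q$ is $\frac12$-H\"older on $[2\bs,\infty)$.
By \eqref{strong}, so is $\tau\mapsto z_\tau\in H^1$. Since
$y(t,s)=z_{t-s}(s)$, we obtain \eqref{yholder}.
\end{proof}

We always use this version of $y$. Our results are the following.

\begin{theo}\label{main}
Let Assumptions \ref{ass} hold, and let $y$ be an optimal trajectory from a
feasible datum. Then there is an equilibrium distribution $\bar x$ such that
$$\lim_{\tau\to\infty}\|z_\tau-\bar x\|=0,\qquad
\lim_{t\to\infty}\ \max_{0\le s\le\bs}|y(t,s)-\bar x(s)|=0 .$$
Moreover, the trajectory constantly equal to $\bar x$ is optimal.
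\end{theo}

\begin{theo}\label{concave}
Let Assumptions \ref{ass} hold, and let $R$ be concave. Then there is exactly
one equilibrium distribution $\bar x$. For every feasible $x$ the optimal
control is unique, and
$$\|z_t-\bar x\|+\max_{0\le s\le\bs}|y(t,s)-\bar x(s)|\le Ke^{-\delta t/2}
\qquad(t\ge3\bs),$$
where $K$ does not depend on $x$.
\end{theo}

Convergence of $z_\tau$ in $H^1$ includes that of the controls: $u_0(\tau)$
converges in $\R$, and $s\mapsto u_1(\tau+s,s)$ converges in $H$.

\section{The motivating example}\label{example}
Consider the linear--quadratic costs
$$c_0(u)=b_0u+\beta_0u^2,\qquad c(s,y,u)=b_1u+\beta_1u^2\quad(y\ge0),$$
with positive prices $b_0,b_1$ and adjustment coefficients $\beta_0,\beta_1$.
Let $\mu>0$, let $\a(s)=1-s/\bs$, and let $R$ satisfy condition 2. For
instance $R$ may be concave quadratic, or S-shaped. Assumptions \ref{ass} hold
with $\delta=\mu$, and every $x\ge0$ in $H$ is feasible, as $u=0$ shows.

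Without the constraint, the best plan at a price path $f\le v_+$ would solve
$$z(0)=\frac{p(0)-b_0}{2\beta_0},\qquad z'+\mu z=\frac{p-b_1}{2\beta_1},$$
where
$$p(s)=\int_s^{\bs}e^{-(\la+\mu)(\sigma-s)}\a(\sigma)f(\sigma)\,d\sigma
\le\frac{v_+\a(s)}{\la+\mu}.$$
Up to sign, $p$ is the co-state of \cite{F} along a characteristic. Hence
$z\le M$ for some $M>0$ independent of $\bs$ and $f$. Moreover $p\le b_1/2$ on
$[(1-\theta)\bs,\bs]$, where $\theta=\min\{1,b_1(\la+\mu)/(2v_+)\}$. Therefore
$$z(\bs)\le Me^{-\mu\theta\bs}-\frac{b_1}{4\beta_1\mu}\big(1-e^{-\mu\theta\bs}\big),$$
which is negative for large $\bs$.

So, for any positive resale price and a long enough maximal age, the
unconstrained plan is never feasible. By \eqref{taker}, the constraint then
binds for every new vintage on every optimal trajectory. Theorem \ref{main}
applies to this model at every discount rate, and so does Theorem
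\ref{concave} when $R$ is concave.

\section{The field of stationary plans}\label{field}
We call $v$ a \emph{label} of the point $(s,\xi)$ if $z^v(s)=\xi$. Every point
between the graphs of $z^w$ and $z^{w'}$, $w\le w'$, has a label in $[w,w']$.
Labels need not be unique, since plans may merge on the constraint. Define
\begin{equation}\label{rho}
\rho(s,\xi)=\a(s)\Big[\int_0^\infty(\xi-z^w(s))^+dw
+\int_{-\infty}^0(z^w(s)-\xi)^+dw\Big].
\end{equation}
For $x\in\K$ and $z\in\K\cap H^1$ set
\begin{gather*}
\Phi(x)=\int_0^{\bs}\rho(s,x(s))\,ds,\qquad\Lambda(x)=R(Q(x))-\Phi(x),\\
\A(z)=\C(z)-\int_0^{\bs}e^{-\la s}\rho(s,z(s))\,ds .
\end{gather*}

\begin{lemma}\label{rholemma}
Let $v$ be a label of $(s,\xi)$, and let $F\in\R$. Then
$\rho(s,\xi)=\a\int_0^v(\xi-z^w)dw$, and
\begin{equation}\label{D}
\begin{split}
D(s,\xi,F)&:=\rho(s,\xi)-\rho(s,z^F)-\a F(\xi-z^F)\\
&=\a\int_F^v(\xi-z^w)\,dw\ \ge\ k\a\,|\xi-z^F|^2 ,
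\end{split}
\end{equation}
all functions being evaluated at $s$. If $w\le w'$ and
$z^w(s)\le\xi\le\xi'\le z^{w'}(s)$, then
\begin{equation}\label{slopes}
w\a(s)(\xi'-\xi)\le\rho(s,\xi')-\rho(s,\xi)\le w'\a(s)(\xi'-\xi).
\end{equation}
Finally, $\C(z^v)-\int_0^{\bs}e^{-\la s}\rho(s,z^v)ds=\min\C=0$ for all $v$.
\end{lemma}

\begin{proof}
The formulas for $\rho$ and $D$ follow from the monotonicity of
$w\mapsto z^w$. For $w$ between $F$ and $v$ we have
$|\xi-z^w|\ge|\xi-z^F|-K|w-F|$, and also $|v-F|\ge|\xi-z^F|/K$. This gives the
lower bound in \eqref{D}. To get \eqref{slopes}, use $D\ge0$ with $F$ a label
in $[w,w']$ of $(s,\xi)$ or of $(s,\xi')$. The concave function
$v\mapsto\min\C_v$ has the continuous supergradient $-\int e^{-\la s}\a z^v$.
Hence
$$\C_v(z^v)=\min\C-\int_0^v\!\!\int_0^{\bs}e^{-\la s}\a z^w\,ds\,dw,$$
which is the last assertion.
\end{proof}

In particular $\Phi$ and $\Lambda$ are bounded on $\K$, and
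$|\Phi(x)-\Phi(x')|\le K\int\a|x-x'|$ there. The next lemma shows that $\A(z)$
controls how fast a plan crosses the field.

\begin{lemma}\label{slicing}
Let $z\in\K\cap H^1$. Then $\A(z)\ge0$. For $v_-\le v<v'\le v_+$, the function
$\vartheta=\big((z\vee z^v)\wedge z^{v'}\big)-z^v$ satisfies
$$0\le\vartheta\le K(v'-v),\qquad|\vartheta'|_H\le K\big(v'-v+\A(z)^{1/2}\big).$$
\end{lemma}

\begin{proof}
Identity \eqref{lattice} also holds for $\A$, and $\A(z^w)=0$. Thus
\begin{equation}\label{split}
\A(z)=\A(z\wedge z^w)+\A(z\vee z^w),\qquad w\in[v_-,v_+].
\end{equation}
Suppose first that $z^v\le z\le z^{v'}$. Put $h=(v'-v)/n$ and $w_i=v+ih$. For
$0\le i<n$ let
$$\zeta_i=(z\vee z^{w_i})\wedge z^{w_{i+1}},\qquad
\vartheta_i=\zeta_i-z^{w_i},\qquad g_i=z^{w_{i+1}}-z^{w_i}.$$
Then $\vartheta=\sum\vartheta_i$, $0\le\vartheta_i\le g_i$ and
$\|g_i\|\le Kh$. By \eqref{slopes} and \eqref{strong},
$$\A(\zeta_i)\ge\C_{w_i}(\zeta_i)-\C_{w_i}(z^{w_i})
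-h\int_0^{\bs}e^{-\la s}\a\vartheta_i\,ds\ge k\|\vartheta_i\|^2-Kh^2 .$$
Iterating \eqref{split} we get
$$\A(z)=\sum_i\A(\zeta_i)\ge k\sum_i\|\vartheta_i\|^2-Kh .$$
The sets $\{z^{w_i}<z<z^{w_{i+1}}\}$ are disjoint, and outside the $i$-th one
$\vartheta_i'$ equals $0$ or $g_i'$ a.e. Hence
$$|\vartheta'|_H\le\sum_i|g_i'|_H+\Big(\sum_i\|\vartheta_i\|^2\Big)^{1/2}.$$
Letting $n\to\infty$ proves both assertions in this case. The choice
$(v,v')=(v_-,v_+)$ shows that $\A\ge0$ on $\K\cap H^1$. Then \eqref{split}
gives $\A((z\vee z^v)\wedge z^{v'})\le\A(z)$, and the general case follows.
\end{proof}

\section{The main inequality}\label{ineq}
Set $\kappa=\la+\delta$.

\begin{prop}\label{key}
Let $y$ be an optimal trajectory, $t\ge2\bs$ and $\hat x\in\K$. Let
$\tilde R:\R\to\R$ be concave, with slopes in $[v_-,v_+]$, and suppose that
$\tilde R\le R$ on $[0,S(v_+)]$. Put $\tilde\Lambda=\tilde R\circ Q-\Phi$.
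Then
\begin{equation}\label{keyineq}
\la\int_0^\infty e^{-\la\sigma}\big[\Lambda(y(t+\sigma))-\A(z_{t+\sigma})\big]d\sigma
\ \ge\ \frac\la\kappa\,\tilde\Lambda(y(t))+\frac\delta\kappa\,\tilde\Lambda(\hat x).
\end{equation}
\end{prop}

\begin{proof}
The tail of an optimal trajectory is optimal. We therefore shift time so that
$t=0$, and write $x=y(0)$. All states $y(\sigma)$ and all plans $z_\sigma$,
$\sigma\ge0$, then lie in $\K$. Convolution with an even mollifier lowers
$\tilde R$, approximates it uniformly and preserves the hypotheses. So we may
assume that $\tilde R'$ is Lipschitz.

\emph{Regularization.} For $0<\e\le1$ let $c_\e$ be the Moreau envelope
$$c_\e(s,y,u)=\min_{y',u'}\Big\{c(s,y',u')+\frac{(y-y')^2+(u-u')^2}{2\e}\Big\},$$
and define $c_{0,\e}$ in the same way. These functions are convex, have
$\e^{-1}$-Lipschitz gradients, are measurable in $s$, and increase to $c$ and
$c_0$ as $\e\downarrow0$ (see \cite[Chapters 1, 2 and 14]{RW}; a null set of
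ages is discarded). Three further properties are inherited.
\begin{itemize}
\item The lower bound in condition 4 holds for $c_\e$, with constants
independent of $\e$.
\item Condition 3 holds with $\gamma_1=\gamma/(1+\gamma)$, because the
quadratic form $\gamma u'^2+(u-u')^2/\e-\gamma_1u^2$ is nonnegative.
\item Condition 5 holds. After the signs of $y$ and $y'$ are changed, the
expression in braces is submodular on $\R^4$, and minimizing over some of the
variables preserves submodularity \cite{To}.
\end{itemize}
Define $\C_\e,z^v_\e,\rho_\e,\Phi_\e,\tilde\Lambda_\e$ from these costs as
before, and let $m_\e=\min\C_\e\le0$. Lemmas \ref{best} and \ref{rholemma}
remain true, except that plans may be negative and $\min\C$ is replaced by
$m_\e$. Let $\tilde I_\e$ be the payoff \eqref{payoff} with data
$\tilde R,c_{0,\e},c_\e$ and no constraint.

In Claims 1--3, $\e$ is fixed and constants may depend on it. All objects are
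the regularized ones, and we omit the subscript unless both problems appear.

Let $\mathcal H(s,y,p)=\max_u\{pu-c(s,y,u)\}$. The maximizer
$\varphi(s,y,p)=\mathcal H_p$ solves $c_u(s,y,\varphi)=p$. It is Lipschitz in
$(y,p)$, uniformly in $s$. It increases in $p$ with slope at least $\e$, and
it is nonincreasing in $y$ by supermodularity. The function
$\psi(s,y,p)=c_y(s,y,\varphi)=-\mathcal H_y$ is also Lipschitz. It is
nondecreasing in $p$ by supermodularity, and in $y$ because $\mathcal H$ is
concave in $y$.

\medskip
\emph{Claim 1: Put $u^v=(z^v)'+\mu z^v$ and $p^v=c_u(s,z^v,u^v)$. For $v>w$,
at every age,}
\begin{gather}
k(v-w)\le z^v-z^w\le K(v-w),\qquad|p^v-p^w|+|u^v-u^w|\le K(v-w),\label{bilip}\\
p^v-p^w\le\frac\a\kappa\,(v-w).\label{price}
\end{gather}

Comparison with a plan of finite cost shows that $\C_\e$ is finite on $H^1$. A
gradient step and the lower bound on $c_\e$ give
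$|\nabla c_\e|^2\le K(1+|y|+|c_\e|)$. So $\C_\e$ is G\^ateaux differentiable,
and its Euler equation shows that $p^v\in H^1$ and
\begin{equation}\label{euler}
\begin{cases}
(z^v)'=-\mu z^v+\varphi(s,z^v,p^v),&c_0'(z^v(0))=p^v(0),\\
(p^v)'=(\la+\mu)p^v+\psi(s,z^v,p^v)-\a v,&p^v(\bs)=0 .
\end{cases}
\end{equation}
We take $p^v$ continuous and $u^v=\varphi(s,z^v,p^v)$ at every age. Let
$\Delta$ denote the difference between the objects indexed by $v$ and by $w$.
Using difference quotients,
\begin{align*}
\Delta z'&=-(\mu+A_1)\Delta z+B\Delta p,&\Delta z(0)&=B_0\Delta p(0),\\
\Delta p'&=(\la+\mu+A_2)\Delta p+A_3\Delta z-\a\Delta v,&\Delta p(\bs)&=0,
\end{align*}
with measurable coefficients $A_i\in[0,K]$ and $B,B_0\in[\e,K]$. The backward
Riccati equation
$$r'=Br^2+(\la+2\mu+A_1+A_2)r-A_3,\qquad r(\bs)=0,$$
has a solution with $0\le r\le K$. The function $g=\Delta p+r\Delta z$
satisfies
$$g'=(\la+\mu+A_2+Br)g-\a\Delta v,\qquad g(\bs)=0 .$$
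Hence $0\le g\le K\Delta v$ and $g(0)\ge k\Delta v$. Now \eqref{bilip} follows
from
$$\Delta z(0)=\frac{B_0g(0)}{1+B_0r(0)},\qquad
\Delta z'=-(\mu+A_1+Br)\Delta z+Bg .$$

Put $\pi=\a\Delta v/\kappa\ge0$. Condition 1 gives
$\pi'\le(\la+\mu)\pi-\a\Delta v$. Since $\Delta z\ge0$, a.e.\ on the set
$\{\Delta p>\pi\}$ we have
$$(\Delta p-\pi)'\ge(\la+\mu)(\Delta p-\pi)>0.$$
If this set were nonempty it would therefore contain $\bs$, where
$\Delta p=0$. This proves \eqref{price}.

\medskip
By \eqref{bilip}, every $(s,\xi)\in[0,\bs]\times\R$ now has a unique label,
which is Lipschitz in $\xi$. With $v$ this label, define
\begin{align*}
W(s,\xi)&=\int_s^{\bs}e^{-\la(\sigma-s)}
\big[\rho(\sigma,z^v)-c(\sigma,z^v,u^v)\big]d\sigma,\\
E(s,\xi,u)&=c(s,\xi,u)-c(s,\xi,u^v(s))-p^v(s)\big(u-u^v(s)\big)\ \ge0 .
\end{align*}
The last assertion of Lemma \ref{rholemma} becomes
\begin{equation}\label{birth}
c_0(\xi)-W(0,\xi)=m_\e\qquad(\xi\in\R).
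\end{equation}

\emph{Claim 2 (Weierstrass formula): If $z\in H^1(s,\bs)$ and $u=z'+\mu z$,
then}
\begin{equation}\label{weier}
\int_s^{\bs}e^{-\la(\sigma-s)}
\big[\rho(\sigma,z)+E(\sigma,z,u)-c(\sigma,z,u)\big]d\sigma=W(s,z(s)).
\end{equation}

We give the proof because the data are only measurable in age. Let
$T(\sigma,v)=e^{-\la\sigma}W(\sigma,z^v(\sigma))$. By \eqref{euler},
$$\big(e^{-\la\sigma}p^w\Delta z\big)'=-e^{-\la\sigma}
\big[(\a w-c_y(\sigma,z^w,u^w))\Delta z-p^w\Delta u\big].$$
By \eqref{D}, \eqref{bilip} and Taylor's formula, the bracket equals
$\Delta(\rho-c)+O(|v-w|^2)$. Integrating over $[\sigma,\bs]$ gives, for all
$v,w$,
\begin{equation}\label{taylor}
T(\sigma,v)-T(\sigma,w)=e^{-\la\sigma}p^w(\sigma)(z^v-z^w)(\sigma)+O(|v-w|^2).
\end{equation}
Let $v(\sigma)$ be the label of $(\sigma,z(\sigma))$. It is bounded. It is
also absolutely continuous, since \eqref{bilip} gives, for $\sigma<\sigma'$,
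$$k|v(\sigma')-v(\sigma)|\le\big|(z-z^{v(\sigma)})(\sigma')\big|
\le\int_\sigma^{\sigma'}\big(|z'|+|(z^0)'|+K\big).$$
Take a partition $(\sigma_j)$ of $[s,\bs]$ and put $v_j=v(\sigma_j)$. By
\eqref{taylor}, the increment $T(\sigma_{j+1},v_{j+1})-T(\sigma_j,v_j)$ equals
\begin{multline*}
\int_{\sigma_j}^{\sigma_{j+1}}e^{-\la\sigma}
\big[c(\sigma,z^{v_j},u^{v_j})-\rho(\sigma,z^{v_j})\big]d\sigma\\
+e^{-\la\sigma_{j+1}}p^{v_j}(\sigma_{j+1})
\int_{\sigma_j}^{\sigma_{j+1}}\big[u-u^{v_j}-\mu(z-z^{v_j})\big]d\sigma
+O(|v_{j+1}-v_j|^2).
\end{multline*}
Sum over $j$ and let the mesh tend to $0$. The sum of the errors vanishes. The
integrands are continuous in the label, and by \eqref{bilip} they are
dominated by an integrable function. Since $T(\bs,\cdot)=0$, we obtain, with
$v=v(\sigma)$,
$$-T(s,v(s))=\int_s^{\bs}e^{-\la\sigma}
\big[c(\sigma,z,u^v)+p^v(u-u^v)-\rho(\sigma,z)\big]d\sigma .$$
This is \eqref{weier}.

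\medskip
\emph{Claim 3: Put $\mathcal W_\e=\int_0^{\bs}W(s,x(s))ds$. There is a control
$u_\e\in L^2_\la$ such that}
\begin{equation}\label{lower}
\tilde I_\e(x,u_\e)\ge\mathcal W_\e
+\frac{\la\tilde\Lambda_\e(x)+\delta\tilde\Lambda_\e(\hat x)}{\la\kappa},
\end{equation}
\emph{and whose trajectory $\tilde y$ satisfies}
\begin{equation}\label{ceiling}
\tilde y(t,s)\le z_\e^{v_+}(s)+\max|z^{v_+}-z_\e^{v_+}| .
\end{equation}

Write $v$ for the label of $(s,\tilde y(t,s))$, and set
$$F=\tilde R'(Q(\tilde y(t)))\in[v_-,v_+],\qquad
\chi(w)=p^v(s)+\frac{\a(s)}\kappa(w-v).$$
We use the feedback
\begin{equation}\label{feedback}
u_0(t)=z^F(0),\qquad u_1(t,s)=\varphi\big(s,\tilde y(t,s),\chi(F)\big).
\end{equation}
By Claim 1 it is globally Lipschitz in $(\tilde y(t,s),F)$, uniformly in $s$.
At $(z^0(s),0)$ it returns the controls of the stationary plan $z^0$. Picard
iteration for $\tilde y-z^0$ along characteristics, in the supremum norm,
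gives a global solution of the closed loop equation.

If $w\le v$, then $z^w\le\tilde y$, and $p^w\ge\chi(w)$ by \eqref{price}. Both
inequalities are reversed if $w\ge v$. By the monotonicity of $\varphi$,
\begin{equation}\label{order}
u^w\ge\varphi(s,\tilde y,\chi(w))\ \text{ if }w\le v,\qquad
u^w\le\varphi(s,\tilde y,\chi(w))\ \text{ if }w\ge v .
\end{equation}
In particular $u_1\le u^{v_+}$ wherever $\tilde y>z^{v_+}$. So
$(\tilde y-z^{v_+})^+$ is nonincreasing along characteristics, and it vanishes
at age $0$. This gives \eqref{ceiling}. The same argument bounds $\tilde y$
from below. Thus $\tilde y$ is bounded and the control belongs to $L^2_\la$.

Whatever the order of $F$ and $v$, \eqref{order} yields
\begin{align*}
\a\int_F^vu^w\,dw&\ge\kappa\big[\mathcal H(s,\tilde y,p^v)
-\mathcal H(s,\tilde y,\chi(F))\big]\\
&=\kappa\big[p^vu^v-c(s,\tilde y,u^v)-\chi(F)u_1+c(s,\tilde y,u_1)\big].
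\end{align*}
Since $\a(v-F)=\kappa(p^v-\chi(F))$, this can be written as
\begin{equation}\label{point}
\a\int_F^v(u_1-u^w)\,dw\le-\kappa E(s,\tilde y,u_1).
\end{equation}

Put $Y(t)=\tilde\Lambda(\hat x)-\tilde\Lambda(\tilde y(t))$ and
$\mathcal E(t)=\int_0^{\bs}E(s,\tilde y,u_1)ds$. To differentiate $Y$ we use
the following fact. Let $g(t,s)$ be bounded and absolutely continuous along
characteristics, with derivative $\dot g$ integrable on bounded sets. Then
$\int_0^{\bs}g\,ds$ is locally absolutely continuous in $t$, with derivative
$g(t,0)-g(t,\bs)+\int_0^{\bs}\dot g\,ds$.

For $g=\a\tilde y$ we have $\dot g=(\a'-\mu\a)\tilde y+\a u_1$. For
$g=\rho(s,\tilde y)$, formula \eqref{rho} and Fubini's theorem give
$$\dot g=(\a'-\mu\a)\int_0^v(\tilde y-z^w)dw+\a\int_0^v(u_1-u^w)dw .$$
For $g=\a z^w$, which does not depend on $t$, we get
$$0=\a(0)z^w(0)-\a(\bs)z^w(\bs)+\int_0^{\bs}\big[(\a'-\mu\a)z^w+\a u^w\big]ds .$$
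Integrate the last identity in $w$ from $0$ to $F$, and add it to
$Y'=\frac d{dt}\Phi(\tilde y)-F\frac d{dt}Q(\tilde y)$. For a.e.\ $t$ the
result is
\begin{align*}
Y'={}&D(0,u_0,F)-D(\bs,\tilde y(t,\bs),F)\\
&+\int_0^{\bs}\Big[(\a'-\mu\a)\int_F^v(\tilde y-z^w)dw
+\a\int_F^v(u_1-u^w)dw\Big]ds .
\end{align*}
The first term vanishes by \eqref{feedback}, and $D\ge0$. By condition 1 and
\eqref{point},
$$Y'\le-\delta\int_0^{\bs}D(s,\tilde y,F)\,ds-\kappa\mathcal E .$$
Next, $D(s,\hat x,F)\ge0$ and $\tilde R$ is concave, so
$$\int_0^{\bs}D(s,\tilde y,F)\,ds\ge
\Phi(\tilde y)-\Phi(\hat x)-F\big(Q(\tilde y)-Q(\hat x)\big)\ge Y .$$
Therefore $(e^{-\la t}Y)'\le-\kappa e^{-\la t}(Y+\mathcal E)$. As $Y$ is
bounded,
$$\int_0^\infty e^{-\la t}(Y+\mathcal E)\,dt\le\frac{Y(0)}\kappa .$$
Finally, apply \eqref{weier} to every vintage and use \eqref{fubini} and
\eqref{birth}. Since $m_\e\le0$,
$$\tilde I_\e(x,u_\e)=\mathcal W_\e-\frac{m_\e}\la
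+\int_0^\infty e^{-\la t}\big[\tilde\Lambda(\tilde y)-\mathcal E\big]dt
\ge\mathcal W_\e+\frac{\tilde\Lambda(\hat x)}\la-\frac{Y(0)}\kappa .$$
This is \eqref{lower}. From now on we restore the subscripts.

\medskip
\emph{Claim 4: As $\e\downarrow0$,}
\begin{equation}\label{limits}
\sup_{\xi\in\K}\int_0^{\bs}|\rho_\e-\rho|(s,\xi(s))\,ds\to0,\qquad
\limsup\tilde I_\e(x,u_\e)\le\Psi(x).
\end{equation}

The functionals $\C_\e$ are weakly lower semicontinuous and uniformly
coercive, and they increase to $\C$. Hence $m_\e\to0$, and $z^v_\e\to z^v$
weakly in $H^1$, thus uniformly in $s$. The convergence is locally uniform in
$v$, because the constant in \eqref{strong} does not depend on $\e$.

Write $\rho_\e=\rho_\e^\flat+\rho_\e^\sharp$, where $\rho^\flat_\e$ is the
contribution of $w\in[v_-,v_+]$ to \eqref{rho}. For
$z^{v_-}(s)\le\xi\le z^{v_+}(s)$ we have $\rho_\e^\flat\to\rho$ uniformly, and
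$$0\le\rho_\e^\sharp(s,\xi)\le
\rho_\e^\sharp(s,z^{v_-}(s))+\rho_\e^\sharp(s,z^{v_+}(s)).$$
Let $z=z^{v_\pm}$. By \eqref{weier}, \eqref{birth} and Lemma \ref{rholemma},
$$\int_0^{\bs}e^{-\la s}\rho_\e(s,z)ds\le\C_\e(z)-m_\e\le\C(z)-m_\e
=\int_0^{\bs}e^{-\la s}\rho(s,z)ds-m_\e .$$
So $\int\rho_\e^\sharp(s,z^{v_\pm})ds\to0$, and the first assertion follows.

For the second, we may suppose that the upper limit is not $-\infty$. Along a
sequence that attains it, the controls $u_\e$ are bounded by uniform
coercivity. Pass to a weak limit $u^*$. For fixed $\e'$, monotonicity in $\e$
and weak upper semicontinuity give
$\limsup\tilde I_\e(x,u_\e)\le\tilde I_{\e'}(x,u^*)$. As $\e'\downarrow0$, the
right side decreases to the payoff of $u^*$ with revenue $\tilde R$ and the
original costs. In particular $u^*$ has finite cost, so its output is
nonnegative. By \eqref{ceiling} its output is at most $S(v_+)$. On this range
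$\tilde R\le R$, so the payoff is at most $I(x,u^*)\le\Psi(x)$.

\medskip
\emph{Conclusion.} Consider the optimal trajectory $y$ and regroup its cost by
\eqref{fubini}. For the old vintages use $c\ge c_\e$, formula \eqref{weier}
and $E\ge0$. For the new ones use the definition of $\A$. With the first part
of \eqref{limits}, this gives
$$\Psi(x)\le\mathcal W_\e
+\int_0^\infty e^{-\la\sigma}\big[\Lambda(y(\sigma))-\A(z_\sigma)\big]d\sigma+o(1).$$
On the other hand, \eqref{lower} and \eqref{limits} give
$$\Psi(x)\ge\mathcal W_\e
+\frac{\la\tilde\Lambda(x)+\delta\tilde\Lambda(\hat x)}{\la\kappa}-o(1).$$
The finite number $\mathcal W_\e$ cancels, and \eqref{keyineq} follows.
\end{proof}

\begin{rem}
Because $\mathcal W_\e$ cancels, the co-states $p^v_\e$ need not converge, nor
even stay bounded. This is why no constraint qualification is required. \qed
\end{rem}

\section{Convergence to equilibrium}\label{conv}

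\begin{proof}[Proof of Theorem \ref{concave}]
The optimal control is unique by strict concavity. The function
$v\mapsto v-R'(S(v))$ is continuous and strictly increasing. It is nonpositive
at $v_-$ and nonnegative at $v_+$. Its only zero $\bar v$ gives the only
equilibrium $\bar x=z^{\bar v}\in\K$.

For $t\ge2\bs$ put
$$Y(t)=\Lambda(\bar x)-\Lambda(y(t)),\qquad
X(t)=\int_0^\infty e^{-\la\sigma}Y(t+\sigma)\,d\sigma .$$
By concavity of $R$ and \eqref{D},
$$K\ge Y(t)\ge\int_0^{\bs}D(s,y(t,s),\bar v)\,ds\ge k|q(t)-S(\bar v)|^2 .$$
Apply Proposition \ref{key} with $\hat x=\bar x$, and with $\tilde R$ equal to
$R$ on $[0,S(v_+)]$ and continued by its tangents. Since $\A\ge0$, we get
$\kappa X\le Y$. Hence
$$X'=\la X-Y\le-\delta X,$$
and $X(t)\le Ke^{-\delta t}$. By \eqref{taker} and \eqref{strong}, for
$\tau\ge2\bs$,
$$\|z_\tau-\bar x\|^2\le K\int_0^{\bs}|q(\tau+s)-S(\bar v)|^2ds
\le KX(\tau)\le Ke^{-\delta\tau}.$$
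It remains to recall that $y(t,s)=z_{t-s}(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Stationary plans with the same output coincide, because they are ordered and
$\a>0$ on $[0,\bs)$. So $P(S(v))=\Lambda(z^v)$ defines a function $P$ on
$[S(v_-),S(v_+)]$. It is Lipschitz by \eqref{slopes}. For $t\ge2\bs$ choose
$v(t)\in[v_-,v_+]$ with $S(v(t))=q(t)$, and set
$$N(t)=P(q(t))-\Lambda(y(t)),\qquad
J(t)=\int_0^\infty e^{-\la\sigma}\Lambda(y(t+\sigma))\,d\sigma .$$
Both functions are bounded. By \eqref{D},
\begin{equation}\label{N}
N(t)=\int_0^{\bs}D(s,y(t,s),v(t))\,ds
\ge k\Big(\int_0^{\bs}\a\,|y(t)-z^{v(t)}|\,ds\Big)^2 .
\end{equation}

\emph{Claim 1: For $t\ge2\bs$,}
\begin{equation}\label{lyap}
J'(t)\ge\frac\delta\kappa N(t)
+\la\int_0^\infty e^{-\la\sigma}\A(z_{t+\sigma})\,d\sigma .
\end{equation}

Apply Proposition \ref{key} with $\hat x=z^{v(t)}$ and
$$\tilde R(\xi)=R(q(t))+\min\{v_-(\xi-q(t)),\,v_+(\xi-q(t))\}.$$
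This function lies below $R$ on $[0,S(v_+)]$, where $v_-\le R'\le v_+$. The
right side of \eqref{keyineq} equals $\Lambda(y(t))+\frac\delta\kappa N(t)$.
Since $J'=\la J-\Lambda(y)$, the claim follows.

Thus $J$ increases to a limit $J_\infty$. Put $X=J_\infty-J$, which is bounded
and decreases to $0$. Integrating \eqref{lyap},
\begin{equation}\label{tails}
\int_t^\infty N\,d\sigma+\int_{t+\bs}^\infty\A(z_\tau)\,d\tau\le KX(t).
\end{equation}
By \eqref{yholder}, $N$ is $\frac12$-H\"older on $[3\bs,\infty)$. Hence
$N\ge N(t)/2$ on $[t,t+kN(t)^2]$, and so $N(t)^3\le KX(t)$. For $t\ge4\bs$ we
conclude that
\begin{equation}\label{omega}
\omega(t):=\sup_{t'\ge t}N(t')^{1/2}
+\Big(\int_{t-\bs}^\infty\A(z_\tau)d\tau\Big)^{1/2}\le KX(t-2\bs)^{1/6}.
\end{equation}

\emph{Claim 2: For $t\ge4\bs$,}
\begin{equation}\label{osc}
\max_{0\le\sigma\le\bs}|q(t+\sigma)-q(t)|\le KX(t-2\bs)^{1/18}.
\end{equation}

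We first show that, if $t_1,t_2\ge t$ and $|t_2-t_1|\le\eta\le\bs$, then
\begin{equation}\label{step}
|q(t_2)-q(t_1)|\le K\sqrt\eta\,|v(t_2)-v(t_1)|+K\omega(t).
\end{equation}
We may suppose $q(t_1)<q(t_2)$, so that $v=v(t_1)<v'=v(t_2)$. Let
$\vartheta_\tau$ be the function that Lemma \ref{slicing} associates with
$z_\tau,v,v'$, and put
$G(t')=\int_0^{\bs}\a(s)\vartheta_{t'-s}(s)ds$. By \eqref{N},
$$G(t_1)\le K\omega(t),\qquad G(t_2)\ge q(t_2)-q(t_1)-K\omega(t).$$
By \eqref{holder} with $g_\tau=\a\vartheta_\tau$ and by Lemma \ref{slicing},
$$|G(t_2)-G(t_1)|\le K\sqrt\eta\,(v'-v)+K\omega(t).$$
This proves \eqref{step}.

Now let $d=q(t+\sigma)-q(t)\ne0$, with $0<\sigma\le\bs$. Fix $\eta\in(0,\bs]$
and put $n=\lceil2\bs/\eta\rceil$. For $0\le j\le n$ let $t_j$ be the first
time in $[t,t+\sigma]$ at which $q$ equals $q(t)+jd/n$. The times $t_j$
increase and the labels $v(t_j)$ are monotone, so
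$\sum|v(t_{j+1})-v(t_j)|\le v_+-v_-$. At most $\bs/\eta\le n/2$ of the
intervals $[t_j,t_{j+1}]$ are longer than $\eta$. Summing \eqref{step} over
the others gives
$$\frac{|d|}2\le K\sqrt\eta+K\frac{\omega(t)}\eta .$$
Since $\omega$ is bounded, optimizing over $\eta\in(0,\bs]$ yields
$|d|\le K\omega(t)^{1/3}$. Then \eqref{omega} gives \eqref{osc}.

\medskip
\emph{Claim 3: $q(t)$ converges.}

Let $q_1\le q_2$ be its lower and upper limits. Every point of $[q_1,q_2]$ is
a limit point of $q$. By \eqref{omega} and \eqref{osc}, $N(t)\to0$ and
$q(t+\sigma)-q(t)\to0$ for each $\sigma$. Dominated convergence gives
$\la J(t)-P(q(t))\to0$. Hence $P=\la J_\infty$ on $[q_1,q_2]$.

At any time with $q(t)\in[q_1,q_2]$ we therefore have
$$J'=\la J-P(q)+N=N-\la X.$$
Combined with $J'\ge\frac\delta\kappa N$, this gives $J'\ge\delta X$. That is,
\begin{equation}\label{decay}
X'(t)\le-\delta X(t)\quad\text{whenever }q(t)\in[q_1,q_2].
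\end{equation}
Suppose $q_1<q_2$, and take a large $t$ with $q(t)=(q_1+q_2)/2$. Let $t'>t$ be
such that $q$ stays in $[q_1,q_2]$ on $[t,t']$. Then \eqref{decay} holds on
this interval. Summing \eqref{osc} over consecutive intervals of length $\bs$,
$$|q(t')-q(t)|\le KX(t-2\bs)^{1/18}\Big(2+\sum_{j\ge0}e^{-\delta j\bs/18}\Big).$$
For large $t$ the right side is less than $(q_2-q_1)/4$. By continuity, $q$
then stays within this distance of the midpoint forever. This contradicts the
definition of $q_1$ and $q_2$.

\medskip
Let $\bar q=\lim q(t)$, $\bar v=R'(\bar q)$ and $\bar x=z^{\bar v}$. By
\eqref{taker} and \eqref{strong}, $z_\tau\to\bar x$ in $H^1$, and so
$y(t)\to\bar x$ uniformly. In particular $\bar q=S(\bar v)$, so $\bar x$ is an
equilibrium distribution.

\medskip
\emph{Claim 4: The constant trajectory $\bar x$ is optimal.}

Let $\bar I$ be its payoff. The minimum of $\C_f$ is continuous in $f$, so
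$\C(z_\tau)\to\C(\bar x)$. Fix a large $t$ and modify $y$ by letting every
vintage born after $t$ follow the plan $\bar x$. Older vintages keep their
plans. The payoff from $t$ onwards, discounted to time $t$, changes by $o(1)$
as $t\to\infty$. The modified state at time $t+\bs$ is exactly $\bar x$.
Switching at that time to an optimal control for $\bar x$ adds
$e^{-\la\bs}(\Psi(\bar x)-\bar I)$ to this payoff. Since $y$ is optimal,
letting $t\to\infty$ gives $\Psi(\bar x)\le\bar I$.
\end{proof}

\end{document}
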